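\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{natbib}
\usepackage[margin=2cm]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}
\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ps}{\hat{\Psi}}
\newcommand{\hG}{\hat{\Gamma}}
\newcommand{\hc}{\hat{c}}

\begin{document}

\title{A short proof of runtime bounds for $\frac{\rho}{1-\epsilon}$ best response dynamics in polynomial congestion games with bounded weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits best response dynamics in weighted congestion games whose weights lie in $[1,W]$ and whose latencies are nonzero polynomials of degree at most $d$ with nonnegative coefficients. \citet{Ren2022} bounded the number of iterations that two such dynamics need to reach $\frac{\rho}{1-\epsilon}$-approximate pure Nash equilibria, for $\rho=d!$ and $\rho=\frac{2W(d+1)}{2W+d+1}$. For asymmetric games, their bounds also depend on the largest ratio between positive coefficients. We prove all of these bounds, under their normalization of costs, by one short and self-contained argument that uses no closed formula for a potential function. We show that any two players raise each other's costs by comparable amounts, and a short induction turns this into an approximate potential. The argument also lowers the second ratio to $W(1-(1-1/W)^d)\le\min\{d,W\}$.
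\end{abstract}

\section{Introduction}

\emph{Congestion games} (\citet{Rosenthal1973}) describe selfish players who share resources that become slower with use. When the players have equal weights, these games have \emph{potential functions} (\citet{Monderer1996}), and so every sequence of improving moves ends in a \emph{pure Nash equilibrium}. Finding such an equilibrium is nevertheless PLS-complete (\citet{Fabrikant2004}), and so is finding an approximate one when the latencies are unrestricted (\citet{Skopalik2008}). When the weights differ, a pure Nash equilibrium may not exist, see, e.g., \citet{Harks2012}.

\citet{Ren2022} obtained positive results for polynomial latencies of degree at most $d$, weights in $[1,W]$, and positive coefficients that differ by a factor of at most $A$. They showed that two best response dynamics reach approximate equilibria in a number of iterations that is polynomial for fixed $d$, $W$ and $A$. Their proof imports the exact potential of \emph{$\Ps$-games} from \citet{Caragiannis2015} and the approximate potential of \citet{Christodoulou2019}. It then compares each potential with the total cost, and proves four lemmas on the cost of the moving player. The purpose of the present paper is to give a simpler proof.

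\subsection{Our contribution}

Consider a game $\Gamma$ as above (Conditions~\ref{con:w}--\ref{con:l}), with $N$ players and $E$ resources. Let $a$ be its smallest positive coefficient, let $\epsilon\in(0,1)$, and put
\[
\bar\rho=\frac{2W(d+1)}{2W+d+1},\qquad
\rho^*=W\Big(1-\Big(1-\frac1W\Big)^d\Big),\qquad
\varpi=EA(d+1)N^dW^{d+1}.
\]
The first dynamic of \citet{Ren2022} runs on the $\Ps$-game $\hG$ and returns a $\frac{d!}{1-\epsilon}$-approximate pure Nash equilibrium of $\Gamma$. The second runs on $\Gamma$ and returns a $\frac{\bar\rho}{1-\epsilon}$-approximate one. The table lists their iteration bounds and ours. Here, \emph{symmetric} means that all players have the same strategy set, and $c_{\max}$ and $\hc_{\max}$ are the largest costs a player can have in $\Gamma$ and in $\hG$.

\begin{center}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{lll}
\hline
Game & \citet{Ren2022}, Theorems 3--6 & This paper\\
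\hline
$\hG$, symmetric & $O\big(\frac{N(W+d!\,W^{d+1})}{\epsilon}\log(N\hc_{\max})\big)$ & $\frac{N(W+dW^{d+1})}{\epsilon}\ln\frac{\hc_{\max}}{a}$\\
$\hG$, general & $O\big(\frac{N\,d!\,\varpi}{\epsilon}\log(N\hc_{\max})\big)$ & $\frac{N\,d!\,\varpi}{\epsilon}$\\
$\Gamma$, symmetric & $O\big(\frac{N(1+W)^{d+1}}{\epsilon}\log(Nc_{\max})\big)$ & $\frac{NW(1+W)^{d}}{\epsilon}\ln\frac{c_{\max}}{a}$\\
$\Gamma$, general & $O\big(\frac{N\varpi}{\epsilon}\log(Nc_{\max})\big)$ & $\frac{N\varpi}{\epsilon}$\\
\hline
\end{tabular}
\end{center}

\noindent
The middle column presupposes a unit of cost in which the potential is at least $1$. Our bounds do not depend on the unit. Section~\ref{sec:compare} derives the middle column.

The proof rests on one inequality: \emph{player $u$ adds to the cost of player $v$ at most $\rho$ times what $v$ adds to the cost of $u$}. It holds with $\rho=\rho^*$ in $\Gamma$ and with $\rho=1$ in $\hG$, see Lemma~\ref{le:pair}. An induction on the number of players, in which resources and latencies play no part, then gives an approximate potential, see Lemma~\ref{le:potential}. These two lemmas replace both imported potential theorems. The potential is at most the total cost by construction, and a single comparison (Lemma~\ref{le:mover}) replaces the four lemmas on the moving player. Our proofs use no result from the literature.

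The bounds for $\Gamma$ hold for every ratio $\frac{\rho}{1-\epsilon}$ with $\rho\ge\rho^*$, and $\rho^*<\bar\rho$ unless $d=W=1$. \citet{Ren2022} asked whether these games have a $\rho$-approximate potential for some $\rho\in(1,\bar\rho)$. The answer is thus yes whenever this interval is nonempty.

\subsection{Related work}

\citet{Rosenthal1973} and \citet{Fotakis2005} found exact potentials for equal weights and for affine latencies, respectively. These are the two cases in which $\rho^*=1$. \citet{Caragiannis2015} introduced $\Ps$-games and deduced that $d!$-approximate equilibria exist. Without bounds on $W$ and $A$, \citet{Feldotto2017} and \citet{Giannakopoulos2022} gave efficient algorithms for the ratio $d^{d+o(d)}$.

Approximate potentials go back to \citet{Chen2009}. \citet{Christodoulou2019} obtained the ratio $\bar\rho$ from a potential based on Faulhaber's formula. \citet{Caragiannis2021} and \citet{Giannakopoulos2023} gave short proofs for the ratio $d$, also with explicit potentials. The ratio $d$ is already below $\bar\rho$ when $2W>d(d+1)$. It exceeds $\bar\rho$ when $2W<d(d+1)$, and so does not suffice for the theorems considered here.

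The construction closest to ours is that of \citet{Hansknecht2014}. Following Rosenthal, they let the players arrive one by one and add up the costs on arrival, and they obtain the ratio $d+1$ by ordering the players by weight. Our potential is such a sum for an extremal order, and that idea is theirs. Their ratios for small degrees, e.g., $4/3$ for $d=2$, are better than $\rho^*$ when $W$ is large. What we add is the analysis through the pairwise inequality and the induction, together with the ratio $\rho^*$. To our knowledge, these are new.

For $\rho=1$, the pairwise inequality is the \emph{balanced contributions} property of \citet{Myerson1980}. Its link with potentials is due to \citet{Hart1989}, see also \citet{Ui2000}. Lemma~\ref{le:potential} is an approximate version of that link. In the symmetric case, the idea of letting a player copy the mover's strategy, and the resulting geometric decay, are due to \citet{Chien2011} and were also used by \citet{Ren2022}. In the general case, we count as in Theorem~2 of \citet{Ren2022}, which concerns $\hG$.

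\subsection{Outline of the paper}

Section~\ref{sec:model} introduces the two games and constructs the potential. Section~\ref{sec:alg} states the dynamic and bounds its runtime, and Section~\ref{sec:summary} concludes. Appendix~\ref{app} relates our potential to the earlier ones.

\section{Model and Preliminaries}\label{sec:model}

\subsection{Weighted congestion games}

A \emph{weighted congestion game} $\Gamma$ has a set $\N$ of $N$ players and a set $\E$ of $E$ resources. Player $u$ has a weight $w_u$ and a nonempty set $\Sigma_u$ of strategies, each of which is a nonempty subset of $\E$. Resource $e$ has a latency function $\ell_e$. Throughout, we assume the two conditions of \citet{Ren2022}.

\begin{condition}\label{con:w}
All weights lie in $[1,W]$.
\end{condition}

\begin{condition}\label{con:l}
For an integer $d\ge1$, each latency is a nonzero polynomial $\ell_e(x)=\sum_{k=0}^d a_{e,k}x^k$ with $0\le a_{e,k}\le Aa$, where $a$ is the smallest positive coefficient in the game.
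\end{condition}

A \emph{subprofile} $S$ assigns a strategy $s_u\in\Sigma_u$ to each player $u$ in some subset of $\N$, and we call these players \emph{present}. It is a \emph{profile} if everyone is present. We write $S_{-u}$ for $S$ with $u$ removed, and $(s,S_{-u})$ for $S$ with the strategy of $u$ replaced by $s$. Let $U_e(S)$ be the set of present players who use $e$, and let $L(U)=\sum_{u\in U}w_u$. A present player $u$ has the cost
\begin{equation}\label{eq:cost}
c_u(S)=w_u\sum_{e\in s_u}\sum_{k=0}^d a_{e,k}\,p_k(U_e(S)),
\end{equation}
where $p_k(U)=L(U)^k$.

For $\beta\ge1$, a strategy $s\in\Sigma_u$ is a \emph{$\beta$-move} of $u$ at a profile $S$ if $\beta\,c_u(s,S_{-u})<c_u(S)$. A profile without $\beta$-moves is a \emph{$\beta$-approximate pure Nash equilibrium}.

\subsection{$\Ps$-games}\label{sec:psi}

Let $h_k(U)$ be the sum of all monomials of degree $k$ in the variables $(w_u)_{u\in U}$, each with coefficient $1$. In particular, $h_0(U)=1$.

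\begin{definition}[$\Ps$-games, see \citet{Caragiannis2015}]
The \emph{$\Ps$-game} $\hG$ has the same players and strategies as $\Gamma$. Its costs $\hc_u$ are given by \eqref{eq:cost} with $p_k(U)=k!\,h_k(U)$.
\end{definition}

The coefficients in the expansion of $L(U)^k$ lie between $1$ and $k!$. Hence $L(U)^k\le k!\,h_k(U)\le k!\,L(U)^k$, and $c_u\le\hc_u\le d!\,c_u$. A $\beta$-approximate pure Nash equilibrium of $\hG$ is therefore a $d!\,\beta$-approximate one of $\Gamma$.

From now on, $G$ is either of the two games, $c_u$ denotes the costs in $G$, and $c_{\max}$ is their largest value. We use the following constants.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|cccc}
$G$ & $p_k(U)$ & $\rho_G$ & $\alpha_G$ & $M_G$\\
\hline
$\Gamma$ & $L(U)^k$ & $\rho^*$ & $(1+W)^d$ & $\varpi$\\
$\hG$ & $k!\,h_k(U)$ & $1$ & $1+dW^d$ & $d!\,\varpi$
\end{tabular}
\end{center}

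\noindent
Note that $\rho^*=\sum_{i=0}^{d-1}(1-1/W)^i$, where $0^0=1$, so that $1\le\rho^*\le\min\{d,W\}$.

In both games, $p_k(U)$ is nondecreasing in $U$. Since $1\le L(U)\le NW$ for $U\ne\emptyset$, every present player has
\begin{equation}\label{eq:range}
a\le c_u(S)\le M_G\,a.
\end{equation}
Moreover, for $U\ne\emptyset$, $v\in\N$ and $k\le d$,
\begin{equation}\label{eq:jump}
p_k(U\cup\{v\})\le\alpha_G\,p_k(U).
\end{equation}
To see this, assume $v\notin U$. In $\Gamma$, use $L(U)+w_v\le(1+W)L(U)$. In $\hG$, use $h_k(U\cup\{v\})=\sum_{j=0}^k w_v^j\,h_{k-j}(U)$ and $h_{k-j}(U)\le w_u^j\,h_{k-j}(U)\le h_k(U)$ for any $u\in U$.

\subsection{Approximate potential functions}

\begin{definition}[Approximate potential functions, as in \citet{Ren2022}]
A nonnegative function $\Phi$ on profiles is a \emph{$\rho$-approximate potential} if
\begin{equation}\label{eq:approx}
\Phi(S)-\Phi(S')\ge c_u(S)-\rho\,c_u(S')
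\end{equation}
for every profile $S$, every player $u$ and every $S'=(s,S_{-u})$ with $s\in\Sigma_u$.
\end{definition}

We obtain such a function by comparing what two players add to each other's costs.

\begin{lemma}[Pairwise inequality]\label{le:pair}
Let $\rho\ge\rho_G$, and let $u\ne v$ be present in a subprofile $S$. Then
\[
c_v(S)-c_v(S_{-u})\le\rho\,\big(c_u(S)-c_u(S_{-v})\big).
\]
\end{lemma}

\begin{proof}
Both differences are nonnegative, and only resources in $s_u\cap s_v$ contribute to them. By \eqref{eq:cost}, it thus suffices to show for $u,v\in U$ and $1\le k\le d$ that
\begin{equation}\label{eq:slopes}
\frac{p_k(U)-p_k(U\setminus\{u\})}{w_u}\le\rho_G\,\frac{p_k(U)-p_k(U\setminus\{v\})}{w_v}.
\end{equation}
In $\hG$, both quotients equal $k!\,h_{k-1}(U)$, since the monomials of $h_k(U)$ that contain the variable $w_u$ sum to $w_uh_{k-1}(U)$.

In $\Gamma$, put $z=L(U)$, $x=z-w_v\ge0$ and $q=1-1/w_v$. Then $z=x+w_v$ and $z-1=x+qw_v$. As $q^j\ge q^d$ for $1\le j\le k$, the binomial theorem gives $(z-1)^k-x^k\ge q^d(z^k-x^k)$. Hence
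\[
\frac{z^k-(z-w_u)^k}{w_u}\le z^k-(z-1)^k\le(1-q^d)(z^k-x^k)=\Big(\sum_{i=0}^{d-1}q^i\Big)\frac{z^k-x^k}{w_v},
\]
where the first step uses $w_u\ge1$ and the convexity of $t^k$ on $[0,z]$. The sum is at most $\rho^*$ since $q\le1-1/W$.
\end{proof}

Now let the players arrive one at a time, charge each player the cost on arrival, and take the order with the largest total charge. That is, put $\Phi(\emptyset)=0$ and
\begin{equation}\label{eq:Phi}
\Phi(S)=\max_{v\text{ present in }S}\big\{\Phi(S_{-v})+c_v(S)\big\}.
\end{equation}
The charge of player $v$ lies between $a$ and $c_v(S)$. So every profile $S$ satisfies
\begin{equation}\label{eq:PhiRange}
Na\le\Phi(S)\le\sum_{v\in\N}c_v(S)\le Nc_{\max}.
\end{equation}

\begin{lemma}\label{le:potential}
Let $\rho\ge\rho_G$. For every player $u$ present in a subprofile $S$,
\begin{equation}\label{eq:marginal}
c_u(S)\le\Phi(S)-\Phi(S_{-u})\le\rho\,c_u(S).
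\end{equation}
In particular, $\Phi$ is a $\rho$-approximate potential of $G$.
\end{lemma}

\begin{proof}
The lower bound is immediate from \eqref{eq:Phi}. We prove the upper bound by induction on the number of present players. Let $v$ attain the maximum in \eqref{eq:Phi}. If $v=u$, as happens when $u$ is alone, then $\Phi(S)-\Phi(S_{-u})=c_u(S)$. Otherwise, let $S_{-uv}$ be $S$ with both players removed. As $\Phi(S_{-u})\ge\Phi(S_{-uv})+c_v(S_{-u})$, the induction hypothesis and Lemma~\ref{le:pair} give
\begin{align*}
\Phi(S)-\Phi(S_{-u})&\le\big[\Phi(S_{-v})-\Phi(S_{-uv})\big]+\big[c_v(S)-c_v(S_{-u})\big]\\
&\le\rho\,c_u(S_{-v})+\rho\,\big(c_u(S)-c_u(S_{-v})\big)=\rho\,c_u(S).
\end{align*}
Finally, \eqref{eq:approx} follows from the lower bound for $S$ and the upper bound for $S'$, since $S'_{-u}=S_{-u}$.
\end{proof}

\section{Computing $\frac{\rho}{1-\epsilon}$-approximate pure Nash equilibria}\label{sec:alg}

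\subsection{The algorithm}

Algorithm~\ref{alg} contains both dynamics of \citet{Ren2022}. Their first is the case $(G,\rho)=(\hG,1)$, and their second is the case $(G,\rho)=(\Gamma,\bar\rho)$. We write $b_u(S)=\min_{s\in\Sigma_u}c_u(s,S_{-u})$ for the cost of a best response. Ties are broken arbitrarily.

\begin{algorithm}[H]
\caption{The $\frac{\rho}{1-\epsilon}$ best response dynamic on $G$}\label{alg}
\begin{algorithmic}[1]
\STATE start from any profile $S$
\WHILE{$\N^*=\{u\in\N:\ (1-\epsilon)\,c_u(S)>\rho\,b_u(S)\}$ is nonempty}
\STATE select $u\in\N^*$ with the largest value of $c_u(S)-\rho\,b_u(S)$
\STATE replace the strategy of $u$ in $S$ by a best response $s_u^*$
\ENDWHILE
\RETURN $S$
\end{algorithmic}
\end{algorithm}

By the stopping rule, the output is a $\frac{\rho}{1-\epsilon}$-approximate pure Nash equilibrium of $G$. As in \citet{Ren2022}, the runtime is the number of iterations. An iteration takes polynomial time whenever best responses can be found in polynomial time. The algorithm never evaluates $\Phi$.

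\subsection{Runtime analysis of Algorithm~\ref{alg}}

Let $\rho\ge\rho_G$. By Lemma~\ref{le:potential}, every $\frac{\rho}{1-\epsilon}$-move of a player $u$ from $S$ to $S'$ satisfies
\begin{equation}\label{eq:drop}
\Phi(S)-\Phi(S')\ge c_u(S)-\rho\,c_u(S')>\epsilon\,c_u(S).
\end{equation}
It remains to bound the cost of the moving player from below. Put $K=W\alpha_G$.

\begin{lemma}\label{le:mover}
Suppose that all players have the same strategy set, and that Algorithm~\ref{alg} selects player $u$ at profile $S$. Then $c_v(S)\le K\,c_u(S)$ for all $v\in\N$.
\end{lemma}

\begin{proof}
Player $v$ can also choose $s_u^*$. For $e\in s_u^*$ and $U=U_e(S)$, inequality~\eqref{eq:jump} gives
\[
p_k(U\cup\{v\})\le p_k(U\cup\{u,v\})\le\alpha_G\,p_k(U\cup\{u\}).
\]
As $w_v\le Ww_u$, we obtain $b_v(S)\le c_v(s_u^*,S_{-v})\le K\,b_u(S)$. If $c_v(S)>K\,c_u(S)$, then $u\in\N^*$ implies $v\in\N^*$, and
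\[
c_v(S)-\rho\,b_v(S)>K\big(c_u(S)-\rho\,b_u(S)\big)\ge c_u(S)-\rho\,b_u(S).
\]
This contradicts the choice of $u$.
\end{proof}

Let $\Phi_{\min}$ be the minimum of $\Phi$ over all profiles.

\begin{theorem}[Particular case]\label{th:sym}
Consider a game $\Gamma$ fulfilling Conditions~\ref{con:w}--\ref{con:l} in which all players have the same strategy set. Let $G\in\{\Gamma,\hG\}$, $\rho\ge\rho_G$, $\epsilon\in(0,1)$ and $K=W\alpha_G$. From any initial profile, Algorithm~\ref{alg} reaches a $\frac{\rho}{1-\epsilon}$-approximate pure Nash equilibrium of $G$ within
\[
\frac{NK}{\epsilon}\ln\frac{Nc_{\max}}{\Phi_{\min}}\ \le\ \frac{NK}{\epsilon}\ln\frac{c_{\max}}{a}
\]
iterations.
\end{theorem}

\begin{proof}
Lemma~\ref{le:mover} and \eqref{eq:PhiRange} give $\Phi(S)\le NK\,c_u(S)$ for the selected player $u$. By \eqref{eq:drop}, each iteration then multiplies $\Phi$ by at most $1-\frac{\epsilon}{NK}$. After $T$ iterations, we have
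\[
Na\le\Phi_{\min}\le\exp\Big(-\frac{\epsilon T}{NK}\Big)\,Nc_{\max}.\qedhere
\]
\end{proof}

For arbitrary strategy sets, we do not need the selection rule.

\begin{theorem}[General case]\label{th:gen}
Consider a game $\Gamma$ fulfilling Conditions~\ref{con:w}--\ref{con:l}. Let $G\in\{\Gamma,\hG\}$, $\rho\ge\rho_G$ and $\epsilon\in(0,1)$. Every sequence of $\frac{\rho}{1-\epsilon}$-moves in $G$ has length at most $NM_G/\epsilon$. In particular, Algorithm~\ref{alg} reaches a $\frac{\rho}{1-\epsilon}$-approximate pure Nash equilibrium of $G$ within this many iterations.
\end{theorem}

\begin{proof}
By \eqref{eq:range} and \eqref{eq:PhiRange}, $0<\Phi\le NM_G\,a$ on all profiles. By \eqref{eq:range} and \eqref{eq:drop}, each move lowers $\Phi$ by more than $\epsilon a$.
\end{proof}

\subsection{Recovering the earlier bounds}\label{sec:compare}

Theorems~\ref{th:sym}--\ref{th:gen} apply to $(G,\rho)=(\hG,1)$, and the output is then a $\frac{d!}{1-\epsilon}$-approximate pure Nash equilibrium of $\Gamma$ by Section~\ref{sec:psi}.

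They also apply to $(G,\rho)=(\Gamma,\bar\rho)$, because $\rho^*\le\bar\rho$. Indeed, put $r=1-1/W$, so that $r^d=1-\rho^*/W$. As $(1-r^i)(1-r^{d-i})\ge0$ for $0\le i\le d$, we have
\[
2\rho^*\le\sum_{i=0}^d(r^i+r^{d-i})\le(d+1)(1+r^d)=(d+1)\Big(2-\frac{\rho^*}{W}\Big),
\]
which rearranges to $\rho^*\le\bar\rho$. The first step is strict if $W>1$, and $\rho^*=1<\bar\rho$ if $W=1<d$.

This proves the last column of the table in the introduction. The middle column needs a unit of cost, since scaling all latencies changes $\log(Nc_{\max})$ arbitrarily and leaves the dynamic unchanged. \citet{Ren2022} take the potential to be at least $1$, see their Lemma~4 and the proof of their Theorem~3. This implies $\Phi_{\min}\ge1$ (Appendix~\ref{app}), as does $a\ge1$. Theorem~\ref{th:sym} then gives the bound $\frac{NK}{\epsilon}\ln(Nc_{\max})$, where $K\le W+d!\,W^{d+1}$ in $\hG$ and $K\le(1+W)^{d+1}$ in $\Gamma$. These are their Theorems~3 and~5.

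Theorem~\ref{th:gen} gives their Theorems~4 and~6 without the logarithm. The form with the logarithm holds too. By \eqref{eq:range}, the conclusion of Lemma~\ref{le:mover} holds for arbitrary strategy sets with $M_G$ in place of $K$, and hence so does Theorem~\ref{th:sym}.

\section{Summary}\label{sec:summary}

We have derived the runtime bounds of \citet{Ren2022} for both of their dynamics from a pairwise inequality, an induction on the number of players, and one comparison of costs. Under Conditions~\ref{con:w}--\ref{con:l}, the same proof allows the ratio $\frac{\rho^*}{1-\epsilon}$ with $\rho^*=W(1-(1-1/W)^d)$. In the general case it also allows any order of moves.

We do not claim that $\rho^*$ is optimal. The ratio enters only through \eqref{eq:slopes}, so a better constant there would carry over to both theorems. Our bound for the general case still grows linearly in $A$, and we do not know whether this dependence can be removed.

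\begin{thebibliography}{99}

\bibitem[Caragiannis and Fanelli(2021)]{Caragiannis2021}
I.~Caragiannis and A.~Fanelli. On approximate pure Nash equilibria in weighted congestion games with polynomial latencies. \emph{Journal of Computer and System Sciences}, 117, 2021. arXiv:1902.07173.

\bibitem[Caragiannis et~al.(2015)]{Caragiannis2015}
I.~Caragiannis, A.~Fanelli, N.~Gravin, and A.~Skopalik. Approximate pure Nash equilibria in weighted congestion games: existence, efficient computation, and structure. \emph{ACM Transactions on Economics and Computation}, 3(1):2:1--2:32, 2015.

\bibitem[Chen and Roughgarden(2009)]{Chen2009}
H.-L.~Chen and T.~Roughgarden. Network design with weighted players. \emph{Theory of Computing Systems}, 45(2):302--324, 2009.

\bibitem[Chien and Sinclair(2011)]{Chien2011}
S.~Chien and A.~Sinclair. Convergence to approximate Nash equilibria in congestion games. \emph{Games and Economic Behavior}, 71(2):315--327, 2011.

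\bibitem[Christodoulou et~al.(2019)]{Christodoulou2019}
G.~Christodoulou, M.~Gairing, Y.~Giannakopoulos, and P.~G.~Spirakis. The price of stability of weighted congestion games. \emph{SIAM Journal on Computing}, 48(5):1544--1582, 2019.

\bibitem[Fabrikant et~al.(2004)]{Fabrikant2004}
A.~Fabrikant, C.~Papadimitriou, and K.~Talwar. The complexity of pure Nash equilibria. In \emph{STOC}, pages 604--612, 2004.

\bibitem[Feldotto et~al.(2017)]{Feldotto2017}
M.~Feldotto, M.~Gairing, G.~Kotsialou, and A.~Skopalik. Computing approximate pure Nash equilibria in Shapley value weighted congestion games. In \emph{WINE}, pages 191--204, 2017.

\bibitem[Fotakis et~al.(2005)]{Fotakis2005}
D.~Fotakis, S.~Kontogiannis, and P.~Spirakis. Selfish unsplittable flows. \emph{Theoretical Computer Science}, 348(2--3):226--239, 2005.

\bibitem[Giannakopoulos et~al.(2022)]{Giannakopoulos2022}
Y.~Giannakopoulos, G.~Noarov, and A.~S.~Schulz. Computing approximate equilibria in weighted congestion games via best-responses. \emph{Mathematics of Operations Research}, 47(1), 2022. arXiv:1810.12806.

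\bibitem[Giannakopoulos and Po\c{c}as(2023)]{Giannakopoulos2023}
Y.~Giannakopoulos and D.~Po\c{c}as. A unifying approximate potential for weighted congestion games. \emph{Theory of Computing Systems}, 67, 2023. arXiv:2005.10101.

\bibitem[Hansknecht et~al.(2014)]{Hansknecht2014}
C.~Hansknecht, M.~Klimm, and A.~Skopalik. Approximate pure Nash equilibria in weighted congestion games. In \emph{APPROX/RANDOM}, pages 242--257, 2014.

\bibitem[Harks and Klimm(2012)]{Harks2012}
T.~Harks and M.~Klimm. On the existence of pure Nash equilibria in weighted congestion games. \emph{Mathematics of Operations Research}, 37(3):419--436, 2012.

\bibitem[Hart and Mas-Colell(1989)]{Hart1989}
S.~Hart and A.~Mas-Colell. Potential, value, and consistency. \emph{Econometrica}, 57(3):589--614, 1989.

\bibitem[Monderer and Shapley(1996)]{Monderer1996}
D.~Monderer and L.~S.~Shapley. Potential games. \emph{Games and Economic Behavior}, 14(1):124--143, 1996.

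\bibitem[Myerson(1980)]{Myerson1980}
R.~B.~Myerson. Conference structures and fair allocation rules. \emph{International Journal of Game Theory}, 9:169--182, 1980.

\bibitem[Ren et~al.(2022)]{Ren2022}
C.~Ren, Z.~Wu, D.~Xu, and X.~Yang. $\frac{\rho}{1-\epsilon}$-approximate pure Nash equilibria algorithms for weighted congestion games and their runtimes. arXiv:2208.11309, 2022.

\bibitem[Rosenthal(1973)]{Rosenthal1973}
R.~W.~Rosenthal. A class of games possessing pure-strategy Nash equilibria. \emph{International Journal of Game Theory}, 2:65--67, 1973.

\bibitem[Skopalik and V\"ocking(2008)]{Skopalik2008}
A.~Skopalik and B.~V\"ocking. Inapproximability of pure Nash equilibria. In \emph{STOC}, pages 355--364, 2008.

\bibitem[Ui(2000)]{Ui2000}
T.~Ui. A Shapley value representation of potential games. \emph{Games and Economic Behavior}, 31(1):121--135, 2000.

\end{thebibliography}

\appendix
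\section{Appendix: Relation to the earlier potentials}\label{app}

Theorems~\ref{th:sym}--\ref{th:gen} do not depend on this appendix. It checks that the normalization of \citet{Ren2022} implies $\Phi_{\min}\ge1$. With $x_e=L(U_e(S))$, the potentials that they use for $\hG$ and $\Gamma$ are
\[
\hat F(S)=\sum_{e\in\E}\sum_{k=0}^d a_{e,k}\,k!\,h_{k+1}(U_e(S)),\qquad
F(S)=\sum_{e\in\E}\Big(\int_0^{x_e}\ell_e(t)\,dt+\frac{\ell_e(x_e)-\ell_e(0)}{2}\Big).
\]
Both vanish when nobody is present. An arriving player raises $\hat F$ by exactly that player's cost, since $h_{k+1}(U)-h_{k+1}(U\setminus\{u\})=w_uh_k(U)$. An arriving player of weight $w\ge1$ raises $F$ by at most that player's cost, since $\ell_e$ is convex and nondecreasing, and so
\[
\int_x^{x+w}\ell_e(t)\,dt+\frac{\ell_e(x+w)-\ell_e(x)}{2}
\le w\,\frac{\ell_e(x+w)+\ell_e(x)}{2}+w\,\frac{\ell_e(x+w)-\ell_e(x)}{2}=w\,\ell_e(x+w).
\]
The lower bound in \eqref{eq:marginal} now gives $\Phi\ge\hat F$ in $\hG$ and $\Phi\ge F$ in $\Gamma$, as required.

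We note that \citet{Ren2022} apply \eqref{eq:approx} to $F$ itself, although $F$ has to be rescaled for this purpose. For example, let $d=2$ and $W=1$, so that $\bar\rho=6/5$, and let a single player move from a resource with latency $7x^2$ to one with latency $x^2$. Then $F$ falls by $5$, while \eqref{eq:approx} asks for $7-6/5$. Their stated bounds remain valid by Section~\ref{sec:compare}, because $\Phi$ satisfies \eqref{eq:approx} and \eqref{eq:PhiRange} at the same time.

\end{document}
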